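# Universal Prediction over the Prunings of an Arbitrary Decision Graph in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential prediction against the best pruning of a decision graph. The weighted mixture of all prunings can be computed on trees and on planar graphs. On general graphs it requires solving a counting problem for which no efficient approximation is known. We show that counting is unnecessary. For every acyclic decision graph with $N$ prunings, we give a randomized polynomial time algorithm whose regret under any mixable loss is $O(\ln N)$, for every individual sequence and every data length. This order is optimal on every graph, and it can be exponentially smaller than the earlier bounds for general graphs. For every product prior, we also attain the regret bound of the exact mixture up to a factor $1+\epsilon$ and a term linear in the number of leaves of the pruning. Finally, a deterministic algorithm attains the classical tree bound on every graph, in time linear in the length of the active path.

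## I. Introduction

Sequential prediction with hierarchical models has a long history in information theory [1], machine learning [2]–[4] and signal processing [5], [6]. A large decision tree overfits, and the right pruning is not known before the data arrive. The usual remedy is to run all prunings at once and weight them by their past performance. On a tree these weights factorize, so one pass along a path combines exponentially many models. For the logarithmic and squared losses, the excess loss over any pruning is then bounded independently of the data length.

A decision graph allows branches to merge, so it can be exponentially smaller than an equivalent tree. However, merging destroys the factorization. The prunings of a graph correspond to the ideals of a partial order. Counting ideals is #P-complete [7], and approximating their number is equivalent to the problem #BIS [8], for which subexponential algorithms [9] are known but no polynomial one is.

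Two partial extensions of the tree result of Helmbold and Schapire [2] are available. Freund, Schapire, Singer and Warmuth [10] treat the edges as specialists. Their method applies to every graph, but its regret bound against a pruning with $k$ leaves is $k\ln(|E|/k)$, where $E$ is the edge set of the unpruned graph. Takimoto and Warmuth [11] compute the exact mixture when the graph is planar, since the prunings are then paths in the dual graph. This gives regret $\ln N$ against $N$ prunings. General purpose methods do not close the gap between the two, because their bounds grow with the data length. The growth is a square root for perturbed leader algorithms [12]–[14] and logarithmic for second order algorithms [15]. To our knowledge, it has remained open whether the tree and planar guarantees can be attained efficiently on all graphs.

In this paper, we remove the planarity assumption. On every acyclic graph, we attain *i)* the tree bound of [2], with the same cost per step, *ii)* the bound of the exact mixture for any product prior, up to a factor $1+\epsilon$ and an additive constant per leaf, and *iii)* regret $16\ln N+1$, where $\ln N$ is a lower bound for every algorithm. We also compete with convex and signed combinations of the prunings.

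The main algorithm shares with Vanli and Kozat [6] the idea of placing weights on the graph rather than on the models. They replace the normalized model probabilities by one unconstrained weight per node. The weight of a model is the sum of the weights of its leaves, and only the weights on the active path are updated. To turn these weights into combination coefficients, they count the prunings that share two leaves, which is possible on a tree. An additive representation has a property that survives on every graph: the heaviest pruning can be found by one minimum cut. We also use such a representation and a local additive update, but obtain the coefficients by maximization under random perturbations.

Several other ingredients come from earlier work. Maximization under low dimensional Gumbel noise was developed for partition functions and sampling in [16]–[18], and our one step inequality (6) with $c=1$ is a relative of the self-reducibility lemma of [18]. Random weights are used to estimate logarithms of counts in [19]. Shifting the noise to prove stability goes back to [12], and our version is close to the approximability condition of [14]. Bounding a Hessian by a gradient follows [20], and path covers were used for learning directed cuts in [21]. The main new step is to show that noise on a fixed path cover makes the expected maximum behave like a log-partition function along *every* path, including paths that carry no noise.

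Section II describes the problem. Section III presents the deterministic algorithm, and Section IV presents the main algorithm. Section V gives lower bounds and comparisons, and Section VI concludes.

## II. Problem Description

Vectors are written in boldface. For a vector $\mathbf w$ indexed by edges and an edge set $P$, we write $\mathbf w(P)=\sum_{e\in P}w_e$. Operations on real numbers and draws of scalar random variables have unit cost.

A *decision graph* is a finite acyclic directed multigraph $G=(V,E)$ with a source $\lambda$ and a sink $\omega$, in which every node and edge lies on a path from $\lambda$ to $\omega$. We call such paths *complete*. The other nodes are *inner*, and we assume that there is at least one. A decision tree takes this form when we add an edge above its root and merge its leaves into $\omega$.

At time $t$, the tests at the nodes route the input $\mathbf x_t$ along a complete path $Q_t$ with $L_t$ edges. Each $e\in Q_t$ offers a prediction $\hat d_{t,e}$, which may come from any adaptive regressor. We output $\hat d_t$, observe $d_t$, and incur the loss $\ell(d_t,\hat d_t)$. No statistical assumptions are made.

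### A. The Prunings of a Graph

As in [11], a *pruning* is a set $P\subseteq E$ that meets every complete path in exactly one edge. We call its edges *leaves*. The pruning predicts with its unique edge $e_t(P)$ on $Q_t$. Let $N$ be the number of prunings.

Call $D\subset V$ *closed* if $\lambda\in D$, $\omega\notin D$, and no edge enters $D$ from outside.

**Lemma 1:** *Taking the edges that leave $D$ is a bijection from closed sets to prunings. For every $\mathbf w\in\mathbb R^E$, a pruning that maximizes $\mathbf w(P)$ can be found by one minimum cut computation.*

*Proof:* A complete path leaves a closed set exactly once, so the leaving edges form a pruning. Conversely, let $P$ be a pruning and $v$ a node. Appending a fixed path from $v$ to $\omega$ shows that all paths from $\lambda$ to $v$ contain the same number of edges of $P$, either $0$ or $1$. Let $D$ be the set of nodes where this number is $0$. Then, for every edge $e=(u,v)$,
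$$
\mathbb 1[e\in P]=\mathbb 1[u\in D]-\mathbb 1[v\in D]. \tag{1}
$$
Thus $D$ is closed, and it is the only closed set that yields $P$. By (1), $\mathbf w(P)$ is a sum of node weights over $D$. Maximizing such a sum over closed sets is the maximum closure problem, which reduces to one minimum cut for weights of either sign [23]. $\square$

We write $D_P$ for the closed set of $P$, and $A(P)$ for the set of edges with both ends in $D_P$. On any complete path, the edges of $A(P)$ are exactly those that precede the leaf. The *size* of $P$ is $|P|+|A(P)|$. On a tree, this is the number of nodes of the pruned tree. After removing $\lambda$, the closed sets are the ideals of the reachability order on the inner nodes.

### B. Combination Weights and Regret

Our algorithms choose a probability vector $\boldsymbol\kappa_t$ on $Q_t$ and then receive real numbers $z_{t,e}$, $e\in Q_t$. Define
$$
m_t=-\ln\sum_{e\in Q_t}\kappa_{t,e}\exp(-z_{t,e}),\qquad
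R_n(P)=\sum_{t=1}^n\big(m_t-z_{t,e_t(P)}\big). \tag{2}
$$
A bound on $R_n(P)$ gives the usual loss bounds when we set $z_{t,e}=\eta\,\ell(d_t,\hat d_{t,e})$; see [22].

A loss is *$\eta$-mixable* if, given $\boldsymbol\kappa_t$ and the edge predictions, some $\hat d_t$ satisfies $\eta\,\ell(d_t,\hat d_t)\le m_t$ for every $d_t$. In that case,
$$
\sum_{t=1}^n\ell(d_t,\hat d_t)-\sum_{t=1}^n\ell\big(d_t,\hat d_{t,e_t(P)}\big)\le \frac{R_n(P)}{\eta}.
$$
The average $\hat d_t=\sum_e\kappa_{t,e}\hat d_{t,e}$ works with $\eta=1$ for the logarithmic loss, and with $\eta=1/2$ for the squared error on $[0,1]$. For any convex loss with values in $[0,1]$, the same average satisfies $(1-e^{-\eta})\,\ell(d_t,\hat d_t)\le m_t$. This covers the absolute loss studied in [2].

A *product prior* is a distribution $\pi(P)=\exp(\boldsymbol\theta(P))/Z$ on the prunings. The vector $\boldsymbol\theta\in\mathbb R^E$ is given, but the normalizer $Z$ is not. The uniform prior has $\boldsymbol\theta=\mathbf 0$.

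The exact mixture weights $P$ in proportion to $\pi(P)\exp(-\sum_{r<t}z_{r,e_r(P)})$ and lets $\kappa_{t,e}$ be the total weight of the prunings that contain $e$. Its losses $m_t$ telescope, which gives
$$
R_n(P)\le\ln\frac1{\pi(P)}. \tag{3}
$$
This is the benchmark that we wish to approach in polynomial time.

## III. Combining Prunings via Local Stopping Weights

We first consider bounds in terms of the size of the pruning. Assign a stopping probability $\alpha_e$ to each edge, with $\alpha_e=1$ if $e$ enters $\omega$ and $0<\alpha_e<1$ otherwise.

**Theorem 1:** *On every decision graph, Algorithm 1 is deterministic, uses $O(L_t)$ operations at time $t$, and satisfies*
$$
R_n(P)\le\sum_{e\in P}\ln\frac1{\alpha_e}+\sum_{e\in A(P)}\ln\frac1{1-\alpha_e}
$$
*for all $n$ and all prunings $P$. In particular, if $\alpha_e=1/2$ on the edges that do not enter $\omega$, then $R_n(P)$ is at most $\ln2$ times the size of $P$.*

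Neither the bound nor the running time depends on the size of $G$, so the graph may be given implicitly. The update is the edge form of tree weighting [1]–[3]. On a graph it no longer computes a posterior over prunings, but its guarantee has a proof that does not need one.

### A. Proof of Theorem 1 and Construction of Algorithm 1

Each edge mixes two options: stop here, or defer to the rest of the current path.

**Algorithm 1.** On the first visit to $e$, set $a_e=\alpha_e$ and $b_e=1-\alpha_e$. At time $t$, with $Q_t=(e_1,\dots,e_L)$:

1. Set $s_i=a_{e_i}/(a_{e_i}+b_{e_i})$ and output $\kappa_{t,e_i}=s_i\prod_{j<i}(1-s_j)$.
2. Set $m_{t,L+1}=0$. For $i=L,\dots,1$, compute
$$m_{t,i}=-\ln\big[s_i\exp(-z_{t,e_i})+(1-s_i)\exp(-m_{t,i+1})\big].$$
3. Multiply $a_{e_i}$ by $\exp(-z_{t,e_i})$ and $b_{e_i}$ by $\exp(-m_{t,i+1})$.

Since $s_L=1$, the vector $\boldsymbol\kappa_t$ sums to one and $m_t=m_{t,1}$.

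Fix an edge $e$, and consider the times $t\le n$ at which it occurs on the path, say in position $i$. Let $Y_e$, $M_e$ and $M'_e$ be the sums of $z_{t,e}$, $m_{t,i}$ and $m_{t,i+1}$ over these times. The quantity $a_e+b_e$ starts at one, and each visit multiplies it by $\exp(-m_{t,i})$. Hence
$$
\exp(-M_e)=\alpha_e\exp(-Y_e)+(1-\alpha_e)\exp(-M'_e).
$$
Dropping either term gives $M_e-Y_e\le\ln(1/\alpha_e)$ and $M_e-M'_e\le\ln(1/(1-\alpha_e))$.

If $e_j$ is the leaf of $P$ on $Q_t$, then
$$
m_t-z_{t,e_j}=(m_{t,j}-z_{t,e_j})+\sum_{i<j}(m_{t,i}-m_{t,i+1}).
$$
By Lemma 1, whether an edge precedes the leaf does not depend on the path. Every visit to an edge of $A(P)$ therefore contributes to the last sum, and no other visit does. Summing over $t$ yields
$$
R_n(P)=\sum_{e\in P}(M_e-Y_e)+\sum_{e\in A(P)}(M_e-M'_e),
$$
and the theorem follows. $\square$

## IV. Combining Prunings via Perturbed Additive Weights

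Algorithm 1 pays separately for every stopping decision. On a graph, a few decisions can force many others, so this price can far exceed (3). We now give an algorithm that accounts for these dependencies.

Fix $\delta\in(0,1)$. In the next two theorems, the probability is over the randomization of the algorithm. The paths may depend on its earlier outputs, and $z_{t,e}$ may also depend on $\boldsymbol\kappa_t$. Step $t$ takes time polynomial in $|E|$, $t$ and $\ln(1/\delta)$.

**Theorem 2:** *Let $G$ be any decision graph, $\pi$ any product prior, and $\epsilon>0$. With probability at least $1-\delta$, Algorithm 2 with noise on all edges satisfies*
$$
R_n(P)\le(1+\epsilon)\Big[\ln\frac1{\pi(P)}+|P|\ln\Big(1+\frac1\epsilon\Big)\Big]+1
$$
*for all $n$ and all prunings $P$.*

Thus the benchmark (3) is attained up to a factor arbitrarily close to one and a constant per leaf. The number of leaves can itself be much larger than $\ln N$, and the next theorem removes this dependence. Let $W$ be the *width* of $G$, that is, the largest number of inner nodes none of which is reachable from another.

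**Theorem 3:** *Let $G$ be any decision graph and $\pi$ any product prior. With probability at least $1-\delta$, Algorithm 2 with noise on a minimum path cover satisfies*
$$
R_n(P)\le8\Big[\ln\frac1{\pi(P)}+\min\{|P|,W\}\ln2\Big]+1
$$
*for all $n$ and all prunings $P$. For the uniform prior, this gives*
$$
R_n(P)\le16\ln N+1. \tag{4}
$$

Section V shows that the order of (4) cannot be improved on any graph.

### A. Proof of Theorem 2 and Construction of Algorithm 2

Similarly to [6], we keep one real weight per edge and give the pruning $P$ the weight $\mathbf w(P)$. The algorithm has three parameters: a set $F\subseteq E$ of noisy edges, a constant $c$, and $\epsilon>0$. For Theorem 2 we take $F=E$ and $c=1$.

Let $\xi_e=0$ for $e\notin F$. For $e\in F$, let the $\xi_e$ be independent zero mean Gumbel variables, with density
$$
h(x)=\exp\big(-(x+\gamma)-e^{-(x+\gamma)}\big),
$$
where $\gamma$ is Euler's constant. We use three standard facts.

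- For $x\in\mathbb R$ and $r\ge0$, we have $h(x+r)\ge e^{-r}h(x)$.
- For $0<s<1$, we have $\mathbb E\,e^{s\xi}=e^{-\gamma s}\Gamma(1-s)\le1/(1-s)$.
- For constants $A_i$ and independent copies $\xi_i$, we have $\mathbb E\max_i(A_i+\xi_i)=\ln\sum_ie^{A_i}$. Index $i$ attains the maximum with probability proportional to $e^{A_i}$.

Define
$$
\Phi(\mathbf w)=\mathbb E\max_P\big[\mathbf w(P)+\boldsymbol\xi(P)\big].
$$
For both choices of $F$ that we use, distinct prunings have distinct intersections with $F$. The maximizer is therefore unique almost surely. Let $p_e(\mathbf w)$ be the probability that it contains $e$. These probabilities sum to one along every complete path.

**Algorithm 2.** Set $b=\ln(1+1/\epsilon)$ and $w_{1,e}=(1+\epsilon)(\theta_e-b\,\mathbb 1[e\in F])$. At time $t$:

1. Set $\tau_t=1/(L_t\,t(t+1))$ and $K_t=\big\lceil \ln(1/(\delta\tau_t))/(2\tau_t^2)\big\rceil$.
2. Draw $K_t$ independent copies of $\boldsymbol\xi$. For each copy, maximize $\mathbf w_t(P)+\boldsymbol\xi(P)$ by Lemma 1.
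3. For $e\in Q_t$, let $\bar p_e$ be the fraction of these maximizers that contain $e$. Output $\kappa_{t,e}=(\bar p_e+\tau_t)/(1+L_t\tau_t)$.
4. Set $w_{t+1,e}=w_{t,e}-z_{t,e}/c$ for $e\in Q_t$, and leave the other weights unchanged.

We first bound the sampling error. Given the past and $Q_t$, Hoeffding's inequality shows that $\bar p_e+\tau_t<p_e(\mathbf w_t)$ has probability at most $\delta\tau_t$. Since $\sum_tL_t\tau_t=1$, with probability at least $1-\delta$ this never happens. On that event $\kappa_{t,e}\ge p_e(\mathbf w_t)/(1+L_t\tau_t)$, so for all $n$,
$$
\sum_{t=1}^nm_t\le1-\sum_{t=1}^n\ln\sum_{e\in Q_t}p_e(\mathbf w_t)\exp(-z_{t,e}). \tag{5}
$$

We next claim that, for every $\mathbf w$ and every vector $\mathbf g$ supported on a complete path $Q$,
$$
\Phi(\mathbf w+\mathbf g)-\Phi(\mathbf w)\le\frac1c\ln\sum_{e\in Q}p_e(\mathbf w)\exp(c\,g_e). \tag{6}
$$
To prove this for $F=E$ and $c=1$, define for $e\in Q$
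$$
A_e=\max_{P\ni e}\big[\mathbf w(P)+\boldsymbol\xi(P\setminus\{e\})\big].
$$
The maximum is over a nonempty set, since the nodes that can reach the tail of $e$ form a closed set that $e$ leaves. A pruning containing $e$ contains no other edge of $Q$, so $A_e$ depends only on the noise outside $Q$.

Condition on that noise. The perturbed maximum at $\mathbf w+\mathbf g$ is $\max_{e\in Q}(A_e+g_e+\xi_e)$, and its conditional mean is $\ln\sum_e\exp(A_e+g_e)$. Hence the left side of (6) equals
$$
\mathbb E\ln\sum_{e\in Q}q_e\exp(g_e),\qquad q_e=\frac{\exp(A_e)}{\sum_{f\in Q}\exp(A_f)}.
$$
Since $\mathbb E\,q_e=p_e(\mathbf w)$, Jensen's inequality gives (6).

The rest of the argument holds for any $F$ and $c$ that satisfy (6). Applying (6) with $g_e=-z_{t,e}/c$ and using (5), we obtain
$$
\sum_{t=1}^nm_t\le1+c\,\big[\Phi(\mathbf w_1)-\Phi(\mathbf w_{n+1})\big].
$$
The noise has zero mean, so for every $P$,
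$$
\Phi(\mathbf w_{n+1})\ge\mathbf w_{n+1}(P)=\mathbf w_1(P)-\frac1c\sum_{t=1}^nz_{t,e_t(P)}.
$$
Now take $s=1/(1+\epsilon)$, so that $1/(1-s)=e^b$. Jensen's inequality, with the maximum bounded by a sum, gives
$$
e^{s\Phi(\mathbf w_1)}\le\sum_Pe^{s\mathbf w_1(P)}\,\mathbb E\,e^{s\boldsymbol\xi(P)}
\le\sum_Pe^{\boldsymbol\theta(P)-b|P\cap F|}\,e^{b|P\cap F|}=Z.
$$
The last three displays yield
$$
R_n(P)\le c\,(1+\epsilon)\Big[\ln\frac1{\pi(P)}+b\,|P\cap F|\Big]+1. \tag{7}
$$
With $F=E$ and $c=1$, this is Theorem 2. The normalizer $Z$ enters only the analysis. $\square$

### B. Proof of Theorem 3

By Dilworth's theorem, the inner nodes can be partitioned into $W$ chains of the reachability order, and such a partition can be found by bipartite matching [24], [25]. Extend each chain to a complete path. We call these $W$ paths the *cover paths*, and let $F$ be the union of their edges. We run Algorithm 2 with this $F$, $c=4$ and $\epsilon=1$.

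A pruning has one leaf on each cover path, so $|P\cap F|\le\min\{|P|,W\}$. These leaves determine which nodes belong to $D_P$. Distinct prunings therefore have distinct intersections with $F$, as required above.

Fix $W$ mutually unreachable inner nodes. Each subset of them, together with its ancestors and $\lambda$, forms a different closed set. Hence $W\ln2\le\ln N$. Both claims of the theorem now follow from (7), provided that (6) holds with $c=4$.

The conditioning argument is no longer available, since $Q$ may carry no noise at all. We use the following lemma instead.

**Lemma 2:** *For every pruning $P$ and every $e\in P$, there is a set $S\subseteq P\cap F$ of one or two edges such that every pruning containing $S$ also contains $e$.*

*Proof:* Let $e=(u,v)$. Let $f$ be the leaf of $P$ on a cover path through $u$, and $f'$ its leaf on a cover path through $v$.

Since $u\in D_P$, the edge $f$ comes after $u$ on its path. Thus $f\in P'$ implies $u\in D_{P'}$. Since $v\notin D_P$, the edge $f'$ comes before $v$ on its path. Thus $f'\in P'$ implies $v\notin D_{P'}$. By (1), the set $S=\{f,f'\}$ has the stated property. $\square$

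Let $\mathbf 1_S$ denote the indicator vector of $S$. We deduce that, for all $\mathbf w$, all $e\in E$ and all $r\ge0$,
$$
p_e(\mathbf w-r\mathbf 1_{\{e\}})\ge \exp(-2r)\,p_e(\mathbf w). \tag{8}
$$
Fix $P\ni e$ and its set $S$. Subtract $r$ from $w_e$, and add $r$ to the noise on each edge of $S$. The perturbed weight of a pruning $P'$ changes by
$$
r\,|P'\cap S|-r\,\mathbb 1[e\in P'].
$$
This equals $r(|S|-1)$ if $S\subseteq P'$, by Lemma 2, and is at most $r(|S|-1)$ otherwise. So if $P$ was the maximizer before the change, it remains the maximizer.

Translating an event by $r\mathbf 1_S$ multiplies its probability by at least $\exp(-2r)$, by the first property of $h$. Therefore the probability that $P$ is the maximizer at $\mathbf w-r\mathbf 1_{\{e\}}$ is at least $\exp(-2r)$ times that probability at $\mathbf w$. Summing over $P\ni e$ proves (8).

We now turn (8) into (6). Number the edges of $Q$ by $1,\dots,L$. For $\mathbf g\in\mathbb R^L$, write $\phi(\mathbf g)=\Phi(\mathbf w+\mathbf g)$. This function is convex. Since the maximizer is almost surely unique, dominated convergence gives $\partial_i\phi(\mathbf g)=p_i(\mathbf w+\mathbf g)$. A convex function with partial derivatives everywhere is continuously differentiable.

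Let $\tilde\phi$ be the convolution of $\phi$ with a smooth probability density supported near the origin. Let $\tilde p_i=\partial_i\tilde\phi$, and let $\mathbf H$ be the Hessian of $\tilde\phi$. At every point:

- The rows of $\mathbf H$ sum to zero, since $\mathbf H$ is symmetric and $\sum_i\tilde p_i=1$.
- We have $H_{ij}\le0$ for $i\ne j$, since raising $g_j$ raises only the weights of prunings that avoid edge $i$.
- We have $H_{ii}\le2\tilde p_i$, since convolution preserves (8) and we may let $r\to0$.

Consequently, for all $\mathbf y\in\mathbb R^L$,
$$
\mathbf y^T\mathbf H\mathbf y=\sum_{i<j}|H_{ij}|(y_i-y_j)^2\le2\sum_iH_{ii}y_i^2\le4\sum_i\tilde p_iy_i^2. \tag{9}
$$
Consider $\Psi(\mathbf u)=\tilde\phi(\tfrac14\ln u_1,\dots,\tfrac14\ln u_L)$ on $(0,\infty)^L$. Its second derivatives are
$$
\partial_i\partial_j\Psi=\frac{H_{ij}-4\tilde p_i\,\mathbb 1[i=j]}{16\,u_iu_j}.
$$
By (9), $\Psi$ is concave, so it lies below its tangent plane at $\mathbf u=(1,\dots,1)$. Letting the support of the smoothing density shrink to the origin, we get
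$$
\phi(\mathbf g)\le\phi(\mathbf 0)+\frac14\sum_ip_i(\mathbf w)\big(e^{4g_i}-1\big). \tag{10}
$$
Every pruning has exactly one edge on $Q$, so subtracting a constant $a$ from all $g_i$ lowers $\phi$ by $a$. Apply (10) after subtracting $a=\frac14\ln\sum_ip_i(\mathbf w)e^{4g_i}$. The sum in (10) then vanishes, which leaves $\phi(\mathbf g)-a\le\phi(\mathbf 0)$. This is (6) with $c=4$. $\square$

### C. Linear Combinations of the Prunings

Convex combinations of prunings are treated in [11] for planar graphs, and signed combinations in [6] for trees. Theorem 3 gives a bound for both on every graph.

**Corollary 1:** *Let the edge predictions lie in $[-1,1]$, and let $n$ and $U>0$ be given. Suppose $\ell(d,\cdot)$ is convex, with subgradients bounded by $C$ in absolute value on $[-U,U]$. There is a polynomial time algorithm that satisfies, with probability at least $1-\delta$,*
$$
\sum_{t=1}^n\ell(d_t,\hat d_t)-\min_{\|\mathbf u\|_1\le U}\sum_{t=1}^n\ell\Big(d_t,\sum_Pu_P\hat d_{t,e_t(P)}\Big)\le CU\sqrt{2nB},
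$$
*where $B=16\ln(2N)+1$.*

*Proof:* Join two copies of $G$ in series, and follow $Q_t$ in each. The edges predict $y_{t,e}=U\hat d_{t,e}$ in the first copy and $y_{t,e}=-U\hat d_{t,e}$ in the second. This graph has $2N$ prunings, and their convex combinations are exactly the competitors in the statement.

Output $\hat d_t=\sum_e\kappa_{t,e}y_{t,e}$ and set $z_{t,e}=\eta\,\ell'_ty_{t,e}$, where $\ell'_t$ is a subgradient at $\hat d_t$. Hoeffding's lemma gives $\eta\,\ell'_t\hat d_t\le m_t+(\eta CU)^2/2$. By (4), every pruning $P$ of the doubled graph satisfies
$$
\sum_{t=1}^n\ell'_t\big(\hat d_t-y_{t,e_t(P)}\big)\le \frac B\eta+\frac{n\eta C^2U^2}2.
$$
Average over $P$ with the weights of the competitor, use convexity, and take $\eta=\sqrt{2B/n}/(CU)$. $\square$

### D. Selection of the Prior and of $\epsilon$

Suppose every pruning has at most $k$ leaves. With the uniform prior and $\epsilon=k/\ln N$, Theorem 2 gives regret $(1+o(1))\ln N$ on any family of graphs with $k=o(\ln N)$. On such families even the leading constant is optimal.

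To target prunings with $k$ leaves, take $\theta_e=\ln(k/|E|)$. Then $Z\le(1+k/|E|)^{|E|}\le e^k$, so $\ln(1/\pi(P))\le k\ln(|E|/k)+k$ when $|P|=k$. Theorem 2 thus recovers the specialist bound of [10], up to the factor $1+\epsilon$ and a term linear in $k$.

## V. Comparisons

### A. Computational Complexities

Table I lists the regret bounds and the costs per step. Algorithm 2 uses $K_t=O(L_t^2t^4\ln(2L_tt/\delta))$ minimum cuts, which are independent and can be computed in parallel. We have not optimized this number.

| Method | Graphs | Bound on $R_n(P)$ | Cost per step |
|---|---|---|---|
| Tree weighting [1], [2] | trees | $\text{size}(P)\ln2$ | $O(L_t)$ |
| Dual paths [11] | planar | $\ln N$ | polynomial in $\lvert E\rvert$ |
| Specialists [10] | all | $\lvert P\rvert\ln(\lvert E\rvert/\lvert P\rvert)$ | $O(L_t)$ |
| Theorem 1 | all | $\text{size}(P)\ln2$ | $O(L_t)$ |
| Theorem 2 | all | $(1+\epsilon)\ln(1/\pi(P))+O_\epsilon(\lvert P\rvert)$ | $K_t$ minimum cuts |
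| Theorem 3 | all | $16\ln N+1$ | $K_t$ minimum cuts |

*Table I. Regret bounds and computational costs.*

### B. Optimality on Every Graph

The following lower bounds come from standard arguments. They hold regardless of running time.

**Theorem 4:** *On every decision graph, every algorithm has worst case expected regret at least $\ln N$ under the logarithmic loss, and at least $\frac14\log_6N$ under the squared error on $[0,1]$.*

*Proof:* To *probe* an inner node $v$, choose a complete path through $v$. Let the edges before $v$ predict $\rho$ and the edges after $v$ predict $1-\rho$. A pruning $P$ then predicts $1-\rho$ exactly when $v\in D_P$.

For the logarithmic loss, probe each inner node once, and consider the $N$ binary label sequences $(\mathbb 1[v\in D_P])_v$. For each fixed value of its random bits, the algorithm assigns these sequences probabilities that sum to at most one. By Jensen's inequality, its average loss over them is at least $\ln N$. The matching pruning has loss at most $|V|\ln(1/(1-\rho))$, which tends to zero with $\rho$.

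For the squared error, take $\rho=0$. Linial and Saks [26] proved that every nonempty finite partial order has an element that belongs to a fraction between $\delta_0$ and $1-\delta_0$ of its ideals, where $\delta_0=(3-\log_25)/4>1/6$. The closed sets consistent with the labels so far correspond to the ideals of the order on the undecided nodes. Probe such an element and draw its label by a fair coin. The number of consistent prunings falls by a factor of at most six, so this can be repeated for $\lceil\log_6N\rceil$ rounds. The algorithm has expected loss at least $1/4$ per round, while some pruning has loss zero. $\square$

### C. An Exponential Gap

Take $2q$ complete paths with $j\ge2$ inner nodes each, disjoint apart from their ends. Call $q$ of them upper and the others lower. From every upper inner node, add one *cross edge* to an arbitrary lower inner node. For $q,j\ge3$, the cross edges can be chosen to produce a $K_{3,3}$ minor, so that [11] does not apply.

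A closed set is determined by one prefix of each of the $2q$ paths. Any choice of upper prefixes, with no lower inner nodes, is closed. Hence $(j+1)^q\le N\le(j+1)^{2q}$.

Let $P_1$ be the pruning whose closed set consists of $\lambda$ and all upper inner nodes. It has $q(j+2)$ leaves, and the graph has $q(3j+2)$ edges. The specialist bound against $P_1$ is therefore at least $qj\ln2$.

Theorem 1 does no better. Let $P_2$ consist of the edges entering $\omega$. Every cross edge lies in both $P_1$ and $A(P_2)$, and $\alpha_e(1-\alpha_e)\le1/4$. For any stopping probabilities, the bound for one of these two prunings is thus at least $qj\ln2$.

In contrast, Theorem 3 gives $32q\ln(j+1)+1$ against all prunings. For $q=\lceil\ln j\rceil$, the number of prunings is superpolynomial in the size of the graph, and the guarantee improves from $\Omega(j\ln j)$ to $O(\ln^2j)$.

## VI. Concluding Remarks

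One can predict nearly as well as the best pruning of any acyclic decision graph in polynomial time, with regret of the optimal order $\ln N$. The tree bound in terms of the size of the pruning also holds on every graph, at the same cost per step as on trees. The main algorithm represents the weight of a model as the sum of its leaf weights and never normalizes over the models. The proof of Theorem 2 uses only that each model has exactly one active component and that the heaviest model can be found efficiently, so it applies to other model classes with these two properties.

Some questions remain. Algorithm 2 is randomized, its running time is a large polynomial, and the constant $16$ is not optimized. For general nonuniform priors, our bounds exceed a constant multiple of $\ln(1/\pi(P))$ by a term of order $\min\{|P|,W\}$. We do not know whether this term can be removed in polynomial time.
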